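\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newcommand{\term}{\textbf}
\newcommand{\F}{\mathscr F}
\newcommand{\Fb}{\overline{\mathscr F}}
\newcommand{\Vb}{\overline V}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}

\title{Rigidity in Reinforcement Learning: Rankings of Agents Determine
the Interface and the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rigidity in RL}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Alexander and Pedersen asked which formalizations of reinforcement learning
(RL) are equivalent. Call two frameworks equivalent if the agents and
environments of each can be mapped into the other, by arbitrary functions,
so that every environment's ranking of the agents is preserved. We study this
equivalence for the standard stochastic, history-based frameworks. For discount
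factors in $(\frac12,1)$, two frameworks are equivalent exactly when they have
the same number of actions, the same number of percepts and the same discount
factor. The rewards play no role. Without discounting the situation is
reversed: only the signs of the available rewards matter, and there are three
classes. We also show that the discount factor in Majeed and Hutter's action
binarization is exactly optimal. The main proof turns an order-preserving map
into a communication protocol, and rests on a strong converse for pointer
jumping over mismatched alphabets.
\end{abstract}

\section{Introduction}

\emph{Can the rules of a game be read off from its leaderboards?}
Anyone who formalizes reinforcement learning (RL) has to choose the
\term{actions} available to the agent, the \term{percepts} available to the
environment, the \term{reward} attached to each percept, and whether and how
steeply to \term{discount} later rewards. These choices are usually regarded
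as conventions, like the choice of tape alphabet for a Turing machine.

Alexander and Pedersen \cite{AP} questioned this attitude. They proposed to
judge a conversion between RL frameworks by whether it respects the way each
environment ranks the agents, and they studied four frameworks that differ in
whether agents and environments may randomize. They left open the effect of the
actions, the percepts, the rewards and the order of turns. For instance, they
asked whether rewards from $\{0,1\}$, from $\{-1,0,1\}$, from $\mathbb N$ and
from $\mathbb Q$ lead to equivalent frameworks.

There is some reason to expect that none of this matters. Majeed and Hutter
\cite{MH} showed that $2^d$ actions can be replaced exactly by two, if each
action is spelled out over $d$ rounds and the discount factor $\gamma$ is
replaced by $\gamma^{1/d}$. One might therefore guess that four actions, four
percepts and $\gamma=0.81$ come to the same thing as two actions, two percepts
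and $\gamma=0.9$. In both frameworks, two bits travel in each direction while
rewards lose $19\%$ of their value.

We will prove that neither of these two frameworks can be represented inside
the other. More generally, for $\frac12<\gamma<1$, the rankings determine the
number of actions, the number of percepts and $\gamma$ itself, whereas the
reward function is immaterial. A single number, which we call the dimension of
a framework, strictly increases under every ranking-preserving conversion that
changes any of the three parameters. So no such conversion can be undone. This
holds even for conversions that are nonlinear, discontinuous and uncomputable,
and that inspect the whole of the agent or environment being converted.

Without discounting we get the opposite answer. The numbers of actions and
percepts are immaterial, and what matters is whether the framework offers
rewards, punishments, or both. In particular, $\{0,1\}$ and $\mathbb N$ give
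equivalent frameworks, as do $\{-1,0,1\}$ and $\mathbb Q$, and the second pair
is strictly more expressive than the first.

Most of the work goes into the discounted case.\footnote{Alur et al.\
\cite{Alur} study a different kind of reduction, between task specifications
for Markov decision processes. There the object to be preserved is an optimal
policy, and here it is the ranking of all agents.} We first show that any
ranking-preserving conversion contains a communication protocol for the pointer
jumping game. We then show that this game cannot be played at full rate over
alphabets of the wrong sizes, even with a subexponentially small chance of
success.

\section{Preliminaries}

We take the following two notions from \cite{AP}.

\begin{definition}
An \term{RL framework} is a triple $\F=(A,E,V)$, consisting of a set of agents,
a set of environments, and a real number $V^\pi_\mu$ for each $\pi\in A$ and
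$\mu\in E$. A \term{transformation} from $\F$ to
$\Fb=(\overline A,\overline E,\Vb)$ consists of maps
$\bullet^*:A\to\overline A$ and $\bullet_*:\overline E\to E$ such that
$\Vb^{\pi^*}_\nu<\Vb^{\rho^*}_\nu$ iff $V^\pi_{\nu_*}<V^\rho_{\nu_*}$, and such
that $\Vb^{\pi^*}_\nu$ depends nontrivially on each of $\pi$ and $\nu$.
\end{definition}

A transformation is free to forget almost everything about both frameworks
(see Example \ref{forget} below). To compare frameworks as wholes, we ask that
every agent and every environment of one have a counterpart in the other.

\begin{definition}
An \term{embedding} of $\F$ in $\Fb$ consists of maps $\pi\mapsto\pi'$ from $A$
to $\overline A$ and $\mu\mapsto\mu'$ from $E$ to $\overline E$ such that
\[
  V^\pi_\mu<V^\rho_\mu \quad\mbox{iff}\quad \Vb^{\pi'}_{\mu'}<\Vb^{\rho'}_{\mu'}
  \qquad(\pi,\rho\in A,\ \mu\in E).
\]
We write $\F\preceq\Fb$ if an embedding exists. The frameworks are
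\term{equivalent} if $\F\preceq\Fb$ and $\Fb\preceq\F$. An embedding is
\term{affine} if $\Vb^{\pi'}_{\mu'}=c_1V^\pi_\mu+c_0$ for constants $c_1>0$
and $c_0$ independent of $\pi$ and $\mu$.
\end{definition}

Embeddings compose, and so do affine embeddings. All the embeddings we
construct will be affine, while our impossibility results will apply to
arbitrary embeddings. By the next lemma, they also apply to transformations in
which either map is onto.

\begin{lemma}
Suppose $(\bullet^*,\bullet_*)$ is a transformation from $\F$ to $\Fb$.
If $\bullet_*$ is onto, then $\F\preceq\Fb$. If $\bullet^*$ is onto, then
$\Fb\preceq\F$.
\end{lemma}

\begin{proof}
In the first case, use $\bullet^*$ on agents and a right inverse of $\bullet_*$
on environments. In the second, use a right inverse of $\bullet^*$ on agents
and $\bullet_*$ on environments.
\qed
\end{proof}

\section{Preserving relative intelligence}

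Alexander \cite{Alexander} compares agents by letting the environments vote.
Given an ultrafilter $\mathcal U$ on $E$, one writes $\pi\le_{\mathcal U}\rho$
if $\{\mu:V^\pi_\mu\le V^\rho_\mu\}\in\mathcal U$. Legg and Hutter \cite{LH}
use instead a weighted sum of values. The following counterpart of the
Preservation Theorem of \cite{AP} relates embeddings to both proposals.

\begin{proposition}[Preservation]
Fix an embedding of $\F$ in $\Fb$.
\begin{enumerate}
\item For every ultrafilter $\mathcal U$ on $E$ there is an ultrafilter
$\mathcal U'$ on $\overline E$ such that, for all $\pi,\rho\in A$,
$\pi\le_{\mathcal U}\rho$ iff $\pi'\le_{\mathcal U'}\rho'$.
\item If the embedding is affine and the weights $w_\mu\ge0$ are summable, then
$\sum_\mu w_\mu V^\pi_\mu$ and $\sum_\mu w_\mu\Vb^{\pi'}_{\mu'}$ give the same
ranking of the agents $\pi$ for which they converge absolutely.
\end{enumerate}
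\end{proposition}

\begin{proof}
For (1), let $\mathcal U'$ consist of the sets whose preimage under
$\mu\mapsto\mu'$ lies in $\mathcal U$. For (2), the second sum is $c_1$ times
the first, plus $c_0\sum_\mu w_\mu$.
\qed
\end{proof}

\section{Concrete results}

Fix a finite set $\mathcal A$ of at least two actions, a finite or countable
set $\mathcal E$ of percepts, a nonconstant reward function
$R:\mathcal E\to\mathbb R$, and $\gamma\in(0,1]$. A \term{history} is a finite
alternating sequence $x_1y_1x_2y_2\ldots$ of percepts $x_i$ and actions $y_i$.
The pair $x_iy_i$ is its $i$th \term{round}. An \term{agent} assigns a
probability distribution on $\mathcal A$ to each history of odd length. An
\term{environment} assigns a probability distribution on $\mathcal E$ to each
history of even length.\footnote{We allow real probabilities, where \cite{AP}
uses rational ones.} Write $P^\pi(h)$ for the product of the probabilities that
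$\pi$ gives to the actions in $h$, and $P_\mu(h)$ for the corresponding product
over percepts. When $\pi$ and $\mu$ interact, $h$ occurs with probability
$P^\pi(h)P_\mu(h)$. Put
\[
  V^\pi_\mu=\sum_{i=1}^\infty\gamma^{i-1}\,\Ex R(x_i).
\]

We will often describe an agent or environment as a procedure with private
randomness and memory. This means the agent or environment with the same
conditional probabilities given the history, as in Kuhn's theorem \cite{Kuhn}
and the mixtures of \cite{AQDH}.

\begin{definition}[Discounted and Undiscounted Frameworks]
\,
\begin{enumerate}
\item Suppose $\gamma<1$, $|\mathcal A|=m$ and $|\mathcal E|=n<\infty$. All
agents, all environments and $V$ form a \term{discounted framework} $\F$. Its
\term{type} is $(m,n,\gamma)$ and its \term{dimension} is
\[
  \dim\F=\frac{\ln(mn)}{\ln(1/\gamma)}.
\]
\item Suppose $\gamma=1$ and $0\in R(\mathcal E)$. As in \cite{AH,AP}, call
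$\mu$ \term{well-behaved} if, for every agent, each $R(x_i)$ is integrable and
the series $V^\pi_\mu$ converges. All agents, the well-behaved environments and
$V$ form an \term{undiscounted framework} $\F$. We write
$\sgn\F\subseteq\{+,-\}$ for the set of signs of its nonzero rewards.
\end{enumerate}
\end{definition}

Note that $\dim\F>2$ iff $\gamma^2mn>1$. Since $m,n\ge2$, this holds whenever
$\gamma>\frac12$. Objects belonging to a second framework $\Fb$ will carry a bar.

\begin{example}
\label{forget}
There is a transformation between any two discounted frameworks. Fix a percept
$x$ and an action $y$, and let $p=\pi(y|x)$. Let $\pi^*$ choose between two
fixed first actions with probabilities $p$ and $1-p$, and behave in a fixed way
afterwards. Each destination environment then prefers larger $p$, prefers
smaller $p$, or is indifferent. Each of these rankings is also given by a
source environment that begins with $x$. Such a transformation retains just one
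number about each agent.
\end{example}

Our main result is the following.

\begin{theorem}[Classification Theorem]
\label{main}
\,
\begin{enumerate}
\item Discounted frameworks of the same type are equivalent, whatever their
reward functions. Conversely, suppose $\F\preceq\Fb$ are discounted and
$\dim\F>2$. Then either they have the same type, or $\dim\F<\dim\Fb$. In
particular, frameworks with discount factors in $(\frac12,1)$ are equivalent
iff they have the same type.
\item For undiscounted frameworks, $\F\preceq\Fb$ iff $\sgn\F\subseteq\sgn\Fb$.
\item Every discounted framework embeds in every undiscounted framework. No
undiscounted framework embeds in a discounted one.
\end{enumerate}
\end{theorem}

The proof also gives the exact price of spelling out actions, or percepts, in a
smaller alphabet. For actions, the construction is that of Majeed and Hutter
\cite{MH}. What is new is that no embedding does better, however many extra
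percepts it may use.

\begin{theorem}[Optimality of Sequentialization]
\label{seq}
Let $k,d,l\ge2$ and $\bar l\ge l$ be integers, and let $\frac12<\gamma<1$.
A framework of type $(k^d,l,\gamma)$ embeds in one of type
$(k,\bar l,\bar\gamma)$ iff $\bar\gamma\ge\gamma^{1/d}$. The same holds for the
types $(l,k^d,\gamma)$ and $(\bar l,k,\bar\gamma)$.
\end{theorem}

We prove the two theorems together, beginning with the constructions.

\subsection{Proof of the positive parts}

\begin{proposition}[Changing the Rewards]
\label{mono}
Suppose $\F,\Fb$ are discounted, with $m\le\bar m$, $n\le\bar n$ and
$\gamma\le\bar\gamma$. Then $\F$ embeds affinely in $\Fb$.
\end{proposition}

\begin{proof}
Identify $\mathcal E$ with a subset of $\overline{\mathcal E}$ on which
$\overline R$ is nonconstant, and $\mathcal A$ with a subset of
$\overline{\mathcal A}$. Our environments treat any other action as a fixed
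member of $\mathcal A$. Let $z$ maximize $\overline R$ on $\mathcal E$, and let
$r<\overline R(z)$ be the average of $\overline R$ on $\mathcal E\setminus\{z\}$.
Draw $x_0\in\mathcal E$ with probability $p(x_0)$ proportional to
$R(x_0)-\min R$. Then draw a permutation $\sigma$ of $\mathcal E$ uniformly,
subject to $\sigma(x_0)=z$. For every $x\in\mathcal E$,
\[
  \Ex\,\overline R(\sigma(x))=p(x)\overline R(z)+(1-p(x))r=c_1R(x)+c_0,
\]
with constants $c_1>0$ and $c_0$.

The environment $\mu'$ draws $\sigma$ and lists its values in the first $n$
rounds. It then simulates $\mu$ from the empty history, emitting $\sigma(x)$ in
place of $x$. After each simulated round it continues with probability
$\gamma/\bar\gamma$, and otherwise emits $z$ forever (the usual way of trading
discounting for termination). The agent $\pi'$ reads $\sigma$, undoes it, and
follows $\pi$.

The simulated history $x_1y_1\ldots$ is independent of $\sigma$ and of the
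termination coins. So round $n+i$ contributes
$\bar\gamma^{\,n}\gamma^{i-1}c_1\Ex R(x_i)$ to $\Vb^{\pi'}_{\mu'}$, plus a
constant. The first $n$ rounds contribute a constant. Now sum over $i$.
\qed
\end{proof}

\begin{proposition}
\label{seqpos}
The embeddings in Theorem \ref{seq} exist when $\bar\gamma\ge\gamma^{1/d}$.
\end{proposition}

\begin{proof}
By Proposition \ref{mono} we may assume $\bar\gamma^{\,d}=\gamma$ and
$\bar l=l$, and we may choose the two reward functions. Replace each round by
$d$ rounds. For actions, take $\overline R=R$, and let the agent spell out its
action while the environment emits the true percept followed by $d-1$ fixed
ones. This changes values by a constant. For percepts, take
$\mathcal E=\overline{\mathcal E}^{\,d}$ and
$R(z_1,\ldots,z_d)=\sum_i\bar\gamma^{\,i-1}\overline R(z_i)$. Let the
environment spell out its percept and heed only the last of the $d$ actions.
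This leaves values unchanged.
\qed
\end{proof}

For a history $h$ of even length, put
$f_\mu(h)=\gamma^{|h|/2}\sum_xP_\mu(hx)R(x)$. Summing over such histories, we have
\begin{equation}
\label{expansion}
  V^\pi_\mu=\lim_{l\to\infty}\sum_{|h|<2l}f_\mu(h)P^\pi(h).
\end{equation}
Each sum $\sum_{|h|<2l}|f_\mu(h)|$ is finite, because rewards are integrable
when the agent acts uniformly at random.

Without discounting, we cannot simply re-encode the percepts forever, since the
code symbols may themselves carry rewards. Instead we will evaluate one
randomly chosen term of (\ref{expansion}).

\begin{proposition}
\label{undpos}
Suppose $\Fb$ is undiscounted, and $\F$ is either discounted, or undiscounted
with $\sgn\F\subseteq\sgn\Fb$. Then $\F$ embeds affinely in $\Fb$.
\end{proposition}

\begin{proof}
If $\F$ is discounted, add a constant to $R$ so that all rewards have one sign,
belonging to $\sgn\Fb$. In either case, every nonzero $f_\mu(h)$ now has its
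sign in $\sgn\Fb$.

Fix distinct $o,e\in\overline{\mathcal E}$ with $\overline R(o)=0$. Encode the
$k$th percept of $\F$ by the block $o^ke\,o^m$, where $m=|\mathcal A|$. Decode
the actions in the last $m$ rounds of a block by a fixed surjection
$\overline{\mathcal A}^{\,m}\to\mathcal A$. Encoding and decoding turn each
agent $\sigma$ of $\Fb$ into an agent $\sigma^\flat$ of $\F$. Since blocks can
be parsed as they arrive, each $\pi$ has a counterpart $\pi'$ with
$P^{(\pi')^\flat}=P^\pi$.

To \emph{test} $h=x_1y_1\ldots x_iy_i$, emit the blocks for $x_1,\ldots,x_i$,
whatever the agent does. The agent passes if its decoded actions are
$y_1,\ldots,y_i$. Thus $\sigma$ passes with probability $P^{\sigma^\flat}(h)$.
Fix a strictly positive probability distribution $w$ on histories of even
length, with $\sum_hw(h)|h|<\infty$.

Given $\mu$, choose finite sets $\emptyset=D_0\subseteq D_1\subseteq\cdots$ such
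that $D_l$ consists of histories of even length below $2l$, and omits at most
$1/l$ of $\sum_{|h|<2l}|f_\mu(h)|$. Then
$F_l(\pi)=\sum_{h\in D_l}f_\mu(h)P^\pi(h)$ tends to $V^\pi_\mu$ for every $\pi$.
Choose successive finite intervals of rounds $I_1,I_2,\ldots$, with $I_l$
beginning after the test of every $h\in D_l$ would have ended.

The environment $\mu'$ draws $h$ from $w$ and tests it. Afterwards it emits
$o$, with one exception. If the agent passed and $h\in D_l\setminus D_{l-1}$,
then in each round of $I_l$ it pays the expected reward $f_\mu(h)/(w(h)|I_l|)$.
Provided $I_l$ is long enough, it can do so by randomizing between $o$ and a
fixed percept of the appropriate sign.

Let $\sigma$ be any agent of $\Fb$. The rewards emitted during tests do not
depend on $\sigma$ or $\mu$, and their expected sum converges to
$c_0=\overline R(e)\sum_hw(h)|h|/2$. From the start of $I_l$ until just before
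$I_{l+1}$, the expected sum of the other rewards so far lies between
$F_{l-1}(\sigma^\flat)$ and $F_l(\sigma^\flat)$. Hence $\mu'$ is well-behaved
and $\Vb^\sigma_{\mu'}=V^{\sigma^\flat}_\mu+c_0$. Take $\sigma=\pi'$.
\qed
\end{proof}

\subsection{Rewards cannot replace punishments}

\begin{proposition}
\label{undneg}
If $\F$ is undiscounted, $\Fb$ is discounted or undiscounted, and
$\F\preceq\Fb$, then $\Fb$ is undiscounted and $\sgn\F\subseteq\sgn\Fb$.
\end{proposition}

\begin{proof}
Suppose not. Negating the rewards of both frameworks if necessary, we may
assume that $\F$ has a positive reward $r$, and that $\Fb$ is discounted or has
no positive reward. The agents of $\Fb$ form a countable product of simplices,
which is a second countable space. On this space each function
$\sigma\mapsto\Vb^\sigma_\nu$ is upper semicontinuous: by (\ref{expansion}), it
is a uniform limit or an infimum of continuous functions.

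For each infinite action sequence $z$ of $\F$, let $\pi_z$ play $z$. Let
$\mu_z$ pay $r$ once, just after the agent first departs from $z$, and pay $0$
at all other times. This environment is well-behaved. It ranks all $\pi_w$ with
$w\ne z$ equally, and strictly above $\pi_z$. So $\mu_z'$ gives all these
$\pi_w'$ a common value $v_z$, and gives $\pi'_z$ a smaller one. The open set
$\{\sigma:\Vb^\sigma_{\mu_z'}<v_z\}$ contains $\pi_w'$ exactly when $w=z$. The
agents $\pi_z'$ therefore form an uncountable discrete subspace of a second
countable space, which is impossible.
\qed
\end{proof}

This completes parts (2) and (3) of Theorem \ref{main}. From now on, $\F$ and
$\Fb$ are discounted, of types $(m,n,\gamma)$ and $(\bar m,\bar n,\bar\gamma)$.

\subsection{From rankings to communication protocols}

We use a version of the pointer jumping game of communication complexity
(see, for example, \cite{KR}).

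\begin{definition}[Pointer Jumping]
Let $t,s\ge1$. The histories of $\F$ of length at most $2t$ form a tree with
$N=(mn)^t$ leaves.
\begin{enumerate}
\item An \term{agent input} is a pair $\alpha=(a,\xi)$, where $a$ assigns an
action to each node of odd length and $\xi$ assigns a sign $\pm1$ to each leaf.
An \term{environment input} is a pair $\beta=(b,\zeta)$, where $b$ assigns a
percept to each inner node of even length and $\zeta$ assigns a sign to each
leaf. Let $P$ be the uniform distribution on pairs $(\alpha,\beta)$.
\item Following $a$ and $b$ from the root leads to a leaf $X=X_1\ldots X_{2t}$.
We call the $X_i$ \term{moves}, and put $J(\alpha,\beta)=\xi(X)\zeta(X)$.
\item A \term{protocol} assigns a deterministic agent of $\Fb$ to each $\alpha$,
and a deterministic environment of $\Fb$ to each $\beta$. The first $s$ rounds
of their interaction form the \term{transcript} $M=M_1\ldots M_{2s}$. We call
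the $M_j$ \term{messages}. There are $\overline N=(\bar m\bar n)^s$ possible
transcripts.
\item Let $C(t,s)$ be the maximum of $|\Ex[J\,f(M)]|$ over all protocols and
all functions $f$ with $|f|\le1$. Let $G(t,s)$ be the maximum of
$P(\hat X(M)=X)$ over all protocols and all leaf-valued functions $\hat X$.
\end{enumerate}
\end{definition}

So $C$ and $G$ measure how well $s$ rounds of $\Fb$ can imitate $t$ rounds of
$\F$. An embedding preserves only comparisons, and may shrink any particular
difference of values as much as it likes. The next lemma shows that it must
nevertheless obey a numerical bound.

\begin{lemma}[Protocol Lemma]
\label{protocol}
If $\F\preceq\Fb$, then there is a constant $K$ such that, for infinitely many $t$,
\[
  \sum_{s\ge1}\bar\gamma^{\,s}\,C(t,s)\ \ge\ t^{-K}\gamma^t .
\]
\end{lemma}

\begin{proof}
In $\F$, name two percepts $0$ and $1$, with $R(0)<R(1)$, and name two actions
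$+1$ and $-1$.

(The environments) Let $\vec\beta=(\beta_1,\beta_2,\ldots)$, where $\beta_k$ is
an environment input for $t=2^k$. The environment $\mu_{\vec\beta}$ first emits
fair random bits until a $1$ appears. Say it has emitted $0^k1$.
\begin{itemize}
\item If $k=0$, its next percept is $1$ if the agent's first action was $+1$,
and $0$ otherwise.
\item If $k\ge1$, write $\beta_k=(b,\zeta)$. For the next $t=2^k$ rounds it
follows $b$, starting from the root, and so reaches a leaf $h$. It then emits
$0$. Its next percept is $1$ if the agent's reply to this $0$ was $\zeta(h)$,
and $0$ otherwise.
\end{itemize}
After that it emits $0$ forever.

(The agents) For $u\in[0,1]$, let $\pi_u$ always play $+1$, except that it
answers an initial percept $1$ with $+1$ or $-1$, with probabilities $u$ and
$1-u$. For an agent input $\alpha=(a,\xi)$ for $t=2^k$, let $\pi_{u,\alpha}$
agree with $\pi_u$ unless the percepts begin $0^k1$. In that case it follows
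$a$ for the next $t$ rounds, reaching a leaf $h$, and plays $\xi(h)$ in the
round after. Write $-\alpha=(a,-\xi)$.

For $\mu=\mu_{\vec\beta}$, rescale values by putting
\[
  v_\mu(\pi)=\frac{V^\pi_\mu-V^{\pi_0}_\mu}{\gamma(R(1)-R(0))/2}.
\]
The branch $0^k1$ has probability $2^{-k-1}$, and for $k\ge1$ its deciding
percept comes in round $k+t+3$. Hence
\begin{equation}
\label{values}
  v_\mu(\pi_u)=u,\qquad
  v_\mu(\pi_{u,\pm\alpha})=u+r\pm\frac\varepsilon2J(\alpha,\beta_k),\qquad
  \varepsilon=2^{-k}\gamma^{k+t+1}.
\end{equation}
Here $r$ depends on $\alpha$ and $\beta_k$, but not on $u$ or on the choice of
sign. Since discounted returns are bounded, $|r|=O(2^{-k})$ uniformly.

(A uniform gap) For $\mu=\mu_{\vec\beta}$, put
\[
  g(\vec\beta)=\Vb^{\pi'_{3/4}}_{\mu'}-\Vb^{\pi'_{1/4}}_{\mu'}>0 .
\]
Call $k$ \emph{good} if every environment input for $t=2^k$ is the $k$th term
of some $\vec\beta$ with $g(\vec\beta)\ge2^{-k}$. Infinitely many $k$ are good.
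Otherwise, for each large $k$ choose an input $\beta_k$ witnessing that $k$ is
not good. A sequence with these terms has $g(\vec\beta)<2^{-k}$ for all large
$k$, which contradicts $g>0$.

Fix a good $k$, so large that $|r|+\varepsilon\le\frac14$ always, and let
$t=2^k$. For each environment input $\beta$, choose $\vec\beta$ with
$\beta_k=\beta$ and $g(\vec\beta)\ge1/t$. Write $\mu(\beta)=\mu_{\vec\beta}$.

(Telescoping) Let $L=\lfloor1/\varepsilon\rfloor$ and
\[
  T(\alpha,\beta)=\sum_{j=0}^{L}\left(
  \Vb^{\pi'_{j\varepsilon,\alpha}}_{\mu(\beta)'}
  -\Vb^{\pi'_{j\varepsilon,-\alpha}}_{\mu(\beta)'}\right).
\]
An embedding preserves ties as well as strict comparisons. So for each $\beta$
there is a strictly increasing function $\phi$ on the range of $v_{\mu(\beta)}$
with $\Vb^{\pi'}_{\mu(\beta)'}=\phi(v_{\mu(\beta)}(\pi))$. By (\ref{values}),
the sum telescopes:
\[
  J(\alpha,\beta)\,T(\alpha,\beta)
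  =\phi(r+L\varepsilon+\tfrac\varepsilon2)-\phi(r-\tfrac\varepsilon2)
  \ge\phi(\tfrac34)-\phi(\tfrac14)\ge\frac1t .
\]

On the other hand, $T$ is a signed sum of at most $4/\varepsilon$ functions of
the form $\Vb^{\sigma(\alpha)}_{\nu(\beta)}$. If we fix in advance all random
choices that the agents $\sigma(\alpha)$ and environments $\nu(\beta)$ could
make in the first $s$ rounds, we obtain a protocol. The reward in round $s$ is
a function of its transcript. Therefore
\[
  \frac1t\le\Ex[JT]\le\frac4\varepsilon\,\max|\overline R|\,
  \sum_{s\ge1}\bar\gamma^{\,s-1}C(t,s).
\]
Since $k=\log_2t$, we have $\varepsilon\ge t^{-O(1)}\gamma^t$, and the lemma follows.
\qed
\end{proof}

We now bound $C(t,s)$ from above. The tools in the next lemma are standard:
the discrepancy method \cite{KN}, and the argument behind the level-one
inequality for Boolean functions \cite{OD}.

\begin{lemma}[Correlation Bounds]
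\label{corr}
For all $t,s\ge1$ and $\theta>0$:
\begin{enumerate}
\item $C(t,s)^2\le\overline N/N$.
\item $C(t,s)^2\le2\ln\overline N\cdot\min\{\bar m^s/m^t,\ \bar n^s/n^t\}$.
\item $C(t,s)\le2\sqrt{2\theta\ln\overline N}+\theta^{-2}G(t,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a protocol. For a transcript $\tau$, let $A_\tau$ be the set of $\alpha$
whose agent agrees with the actions in $\tau$, and let $B_\tau$ be the set of
$\beta$ whose environment agrees with its percepts. The event $M=\tau$ is
$A_\tau\times B_\tau$. It suffices to bound $\sum_\tau P(\tau)\,|\Ex[J|\tau]|$,
where $\tau$ ranges over transcripts of positive probability.

For a leaf $h$, write $a\sim h$ if $a$ agrees with the actions in $h$, and
$b\sim h$ if $b$ agrees with its percepts. Put $U_h=1_{a\sim h}\,\xi(h)$ and
$W_h=1_{b\sim h}\,\zeta(h)$, so that $J=\sum_hU_hW_h$.

(1) The $U_h$ are orthogonal, with $\Ex U_h^2=m^{-t}$. Bessel's inequality
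gives $\sum_h\Ex[1_{A_\tau}U_h]^2\le m^{-t}P(A_\tau)$, and likewise
$\sum_h\Ex[1_{B_\tau}W_h]^2\le n^{-t}P(B_\tau)$. By Cauchy--Schwarz,
$P(\tau)|\Ex[J|\tau]|\le\sqrt{P(\tau)/N}$. Finally,
$\sum_\tau\sqrt{P(\tau)}\le\overline N^{1/2}$.

For the other two parts, fix $\tau$ and put $p(h)=P(a\sim h|A_\tau)$ and
$q(h)=P(b\sim h|B_\tau)$. We claim that if $p\le\theta$ on a set $\Lambda$ of
leaves, then
\begin{equation}
\label{levelone}
  \bigl|\Ex[J\,1_{X\in\Lambda}\,|\,\tau]\bigr|\le\sqrt{2\theta\ln(1/P(B_\tau))}.
\end{equation}
The left side equals $|\Ex[Z|B_\tau]|$, where
$Z=\sum_{h\in\Lambda}\Ex[U_h|A_\tau]\,W_h$. Given $b$, the variable $Z$ is a
linear combination of independent signs. Its squared coefficients sum to at
most $\theta\sum_{h:\,b\sim h}p(h)=\theta$. Thus
$\Ex e^{\lambda Z}\le e^{\lambda^2\theta/2}$ for all real $\lambda$. Jensen's
inequality gives $\lambda\Ex[Z|B_\tau]\le\ln(1/P(B_\tau))+\lambda^2\theta/2$,
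and optimizing $\lambda$ proves (\ref{levelone}). The same claim holds with
$q,A_\tau$ in place of $p,B_\tau$. Note also that
\begin{equation}
\label{entbound}
  \sum_\tau P(\tau)\ln\frac1{P(B_\tau)}
  \le\sum_\tau P(\tau)\ln\frac1{P(\tau)}\le\ln\overline N,
\end{equation}
and likewise for $A_\tau$.

(2) Apply (\ref{levelone}) to all leaves, with $\theta=m^{-t}/P(A_\tau)$. This gives
\[
  P(\tau)\,|\Ex[J|\tau]|\le
  \sqrt{2m^{-t}P(B_\tau)}\ \sqrt{P(\tau)\ln(1/P(B_\tau))}.
\]
Each deterministic environment agrees with $\bar m^s$ transcripts, so
$\sum_\tau P(B_\tau)\le\bar m^s$. Cauchy--Schwarz and (\ref{entbound}) give the
first bound. The second is symmetric.

(3) For each $\tau$, divide the leaves into those with $p\le\theta$, those with
$q\le\theta<p$, and the rest. By (\ref{levelone}), (\ref{entbound}) and
concavity, each of the first two classes contributes at most
$\sqrt{2\theta\ln\overline N}$ in total. A leaf in the third class has
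$P(X=h|\tau)=p(h)q(h)>\theta^2$. So, whether or not it is empty, that class has
conditional probability at most $\theta^{-2}\max_hP(X=h|\tau)$. The average of
this maximum over $\tau$ is at most $G(t,s)$.
\qed
\end{proof}

\subsection{Pointer jumping over the wrong alphabets}

Parts (1) and (2) of Lemma \ref{corr} only count bits, so they cannot separate
the two frameworks in the introduction. For that we must use the order in which
the bits are sent. A party who speaks while the other's next move is still
unknown must either say nothing useful, or waste words on a branch that will
not be taken. This intuition comes from the work of Kol and Raz \cite{KR} on
noisy channels (see also \cite{Haeupler}). We need a form of it that holds for
all fixed alphabets, including binary ones, and for exponentially small success
probabilities.

Below, $H$ and $I$ denote entropy and mutual information, in natural units.
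For a tuple $Y=(Y_x)_x$, we write $Y_{-x}$ for $Y$ with the entry $Y_x$ removed.

\begin{lemma}[Speaking Out of Turn]
\label{turn}
For all $K\ge2$ and $\delta>0$ there is an $\eta>0$ with the following property.
Let $X$ and $O$ be random variables with values in sets of size at most $K$.
Let $Y=(Y_x)$ be a tuple of finite-valued random variables, indexed by the
value set of $X$. If $H(X)>\delta$ and $I(O;Y)>\delta$, then
\[
  I(X;Y,O)+I(Y_{-X};Y_X,O\,|\,X)\ge\eta .
\]
\end{lemma}

\begin{proof}
We recall a standard continuity bound. If two laws of a pair $(O,W)$ are at
total variation distance $\epsilon$, then their values of $H(O|W)$ differ by at
most $\omega(\epsilon)=\epsilon\ln K+H(\epsilon,1-\epsilon)$, whatever the
range of $W$. Indeed, the two laws are mixtures with a common component of
weight $1-\epsilon$. If $H_0$ is the value of $H(O|W)$ for that component,
conditioning on the choice of component shows that both values lie between
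$(1-\epsilon)H_0$ and $(1-\epsilon)H_0+\omega(\epsilon)$.

Since $H(X)>\delta$, two distinct values $x,x'$ have probability at least
$\theta$, for some $\theta>0$ depending only on $K$ and $\delta$. Suppose the
displayed sum is less than $\eta$. As $Y_x$ is part of $Y_{-x'}$, its second
term gives
\[
  I(O;Y_x\,|\,X=x')\le\eta/\theta,\qquad
  I(O;Y_{-x}\,|\,Y_x,\,X=x)\le\eta/\theta .
\]
By its first term and Pinsker's inequality, conditioning on $X=x$ or on $X=x'$
moves the law of $(Y,O)$ by at most $\epsilon=\sqrt{\eta/(2\theta)}$ in total
variation. Each of the two informations above is a difference of two
conditional entropies of $O$. So for $\epsilon\le\frac12$,
\[
  I(O;Y)=I(O;Y_x)+I(O;Y_{-x}|Y_x)\le2\eta/\theta+4\omega(\epsilon).
\]
For small enough $\eta$ this is at most $\delta$, a contradiction.
\qed
\end{proof}

\begin{theorem}[Strong Converse]
\label{converse}
Suppose $(m,n)\ne(\bar m,\bar n)$. There is a $\kappa>0$ such that
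$G(t,s)<e^{-\kappa t}$ for all $t,s$ with $\overline N\le e^{\kappa t}N$.
\end{theorem}

\begin{proof}
Let $K=\max\{m,n,\bar m,\bar n\}$. We will choose $\delta>0$, then take $\eta$
from Lemma \ref{turn}, and then choose $\kappa\in(0,1)$. Put $\Delta=\kappa t$.
Suppose that $\overline N\le e^\Delta N$, and that some protocol has
$P(\hat X(M)=X)\ge e^{-\Delta}$.

Let $Q$ be $P$ conditioned on $\hat X(M)=X$.\footnote{Conditioning on success,
and paying in relative entropy for the independence that is lost, is the
change-of-measure method of Tyagi and Watanabe \cite{TW}, who build on work of
Gu and Effros and of Oohama.} For the rest of the proof, entropies and
expectations refer to $Q$. Under $Q$, the leaf $X$ is a function of $M$. Since
$Q\le e^\Delta P$, we have $\mathrm{KL}(Q\|P)\le\Delta$, and any variable that
is uniform under $P$ loses at most $\Delta$ of its entropy.

(The exploration) We reveal moves and messages in an interleaved order. A
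\emph{state} $S$ specifies the first $i$ moves and the first $j$ messages, for
some $i$ and $j$. We identify $S$ with the corresponding event, which is the
product of a set of agent inputs and a set of environment inputs. The symbols
$X_{i+1}$ and $M_{j+1}$, when they exist, are \emph{pending}. Odd-numbered
symbols belong to the environment and even-numbered ones to the agent. On $S$,
each pending symbol is a function of its owner's input. The two pending symbols
have the same owner iff $i+j$ is even.

Let $a_S$ and $b_S$ be the restrictions of $a$ and $b$ to the subtree rooted at
$X_1\ldots X_i$. The \emph{yield} of a pending symbol $O$ is $I(O;a_S|S)$ if it
belongs to the agent, and $I(O;b_S|S)$ otherwise. Here we condition on the
particular event $S$. The yield of the pending move is simply $H(X_{i+1}|S)$.
Start with $i=j=0$, and repeat the following until $i=2t$.
\begin{enumerate}
\item[(A)] If $j=2s$, reveal the pending move. Its yield is $0$.
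\item[(B)] If $j<2s$ and $i+j$ is even, reveal the pending symbol with the
smaller alphabet (the move, in case of a tie).
\item[(C)] If $j<2s$ and $i+j$ is odd, reveal the pending message if its yield
is at most $\delta$. Otherwise reveal the pending move.
\end{enumerate}
The rule depends only on the current state. So, for each state $S$ that can be
visited, the event of visiting it is $S$ itself. Since $i+j$ increases by one
at each step, there are at most $s+t$ steps of kind (B), and at most $s+t$ of
kind (C). In sums over steps, $S$ denotes the state before the step and $O$ the
symbol revealed.

\medskip
\emph{Claim 1. Each party's symbols say little about the other's input:}
\[
  \Ex\sum_{\text{environment's steps}}I(O;\alpha|S)\le\Delta,\qquad
  \Ex\sum_{\text{agent's steps}}I(O;\beta|S)\le\Delta .
\]
Apply the chain rule for relative entropy to $\alpha$ followed by the revealed
symbols. The terms are nonnegative and sum to at most $\Delta$. At a step of
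the environment, $P(O|\alpha,S)=P(O|S)$, because $S$ is a product set. The term
for that step is therefore
$I(O;\alpha|S)+\mathrm{KL}(Q(O|S)\,\|\,P(O|S))\ge I(O;\alpha|S)$. This proves
the first inequality, and the second is symmetric.

\medskip
\emph{Claim 2. The expected total yield of the agent's steps is at least
$t\ln m-2\Delta$. That of the environment's steps is at least $t\ln n-2\Delta$.}

Consider a step from $S$ to $S'$. Given $S'$, the entries of $a_S$ are those of
$a_{S'}$, possibly the move just revealed, and some number $\ell$ of entries in
subtrees that the path has just avoided. Hence
\[
  H(a_S|S)\le I(O;a_S|S)+\Ex\bigl[H(a_{S'}|S')\,\big|\,S\bigr]+\ell\ln m .
\]
If $a$ has $d$ entries in all, the numbers $\ell$ sum to $d-t$ along every
exploration, and at the end $a_S$ is empty. Summing over steps gives
\[
  d\ln m-\Delta\le H(a)\le\Ex\sum_{\text{all steps}}I(O;a_S|S)+(d-t)\ln m .
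\]
By Claim 1, the environment's steps contribute at most $\Delta$ to the sum.
This proves the first assertion, and the second is symmetric.

\medskip
\emph{Claim 3. The transcript says little about the avoided subtrees.}
For $1\le i\le2t$, let $Z_i$ list, in a fixed order, the entries of $a$ and $b$
in the subtrees rooted at the siblings of $X_1\ldots X_i$. Let $S_i$ be the
random state at which $X_i$ is revealed. Then, conditioning on $S_i$ as a
random variable,
\[
  \sum_{i=1}^{2t}I(Z_i;M,Z_{>i}\,|\,X_i,S_i)\le2\Delta .
\]
Indeed, $Z_i$ ranges over a set whose size $z_i$ does not depend on the path,
and $(a,b)\mapsto(X,Z_1,\ldots,Z_{2t})$ is a bijection. Since $M$ determines
$X$, it determines $X_i$ and $S_i$. The $i$th term is thus at most
$\ln z_i-H(Z_i|M,Z_{>i})$. These bounds sum to
$\sum_i\ln z_i-H(Z_1,\ldots,Z_{2t}|M)$, and
\[
  H(Z_1,\ldots,Z_{2t}|M)\ge H(a,b)-H(M)
  \ge\ln N+\sum_i\ln z_i-\Delta-\ln\overline N .
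\]
The claim follows because $\overline N\le e^\Delta N$.

\medskip
\emph{Claim 4. The expected total yield of the steps of kind (C) is at most
$\delta(s+t)+4\Delta\ln K/\eta$.}

Call such a step \emph{exceptional} if its yield exceeds $\delta$. An
exceptional step reveals a move $X_i$ with $H(X_i|S)>\delta$, while the pending
message $O'$ belongs to the other party and also has yield above $\delta$. Let
$Y$ be $a_S$ or $b_S$, whichever belongs to the owner of $O'$. That party has
no entry at the current node, so $Y=(Y_x)_x$, where $Y_x$ is the part of $Y$ in
the subtree reached by the move $x$. Lemma \ref{turn} gives
\[
  I(X_i;Y,O'\,|\,S)+I(Y_{-X_i};Y_{X_i},O'\,|\,X_i,S)\ge\eta .
\]
Sum this over the exceptional steps and take expectations. On $S$, the pair
$(Y,O')$ is a function of the input of the party that does not own $X_i$. So
the first terms total at most $2\Delta$, by Claim 1. Given $S$ and $X_i$, the
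tuple $Y_{-X_i}$ is a function of $Z_i$, and $(Y_{X_i},O')$ is a function of
$(M,Z_{>i})$. So the second terms total at most $2\Delta$, by Claim 3. The
expected number of exceptional steps is therefore at most $4\Delta/\eta$. Every
yield is at most $\ln K$, which proves the claim.

\medskip
(Counting steps) Put
\[
  p=\frac{\ln m}{\ln\bar m},\qquad q=\frac{\ln n}{\ln\bar n},\qquad
  c=\frac{\ln(mn)}{\ln(\bar m\bar n)} .
\]
From $\overline N\le e^\Delta N$ we get $s\le(c+\kappa)t$. Let $e_A$ and $e_E$
be the expected numbers of steps of kind (B) belonging to the agent and to the
environment. Such steps have yield at most $\ln\min\{m,\bar m\}$ and
$\ln\min\{n,\bar n\}$, respectively. With
$\Gamma=2\kappa+\delta(c+2)+4\kappa\ln K/\eta$, Claims 2 and 4 give
\[
  e_A\ln\min\{m,\bar m\}\ge t(\ln m-\Gamma),\qquad
  e_E\ln\min\{n,\bar n\}\ge t(\ln n-\Gamma).
\]
Since $e_A+e_E\le s+t$, it follows that
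\begin{equation}
\label{gap}
  (p-1)_++(q-1)_+-(c-1)\le\kappa+2\Gamma/\ln2,
\end{equation}
where $z_+=\max\{z,0\}$.

Now $c-1=\lambda(p-1)+(1-\lambda)(q-1)$, with
$\lambda=\ln\bar m/\ln(\bar m\bar n)\in(0,1)$. For $z\ne0$, both $\lambda z$
and $(1-\lambda)z$ are strictly less than $z_+$. As $(p,q)\ne(1,1)$, the left
side of (\ref{gap}) is a positive constant, depending only on the four alphabet
sizes. Choosing first $\delta$ and then $\kappa$ small makes the right side
smaller than this constant, a contradiction.
\qed
\end{proof}

\subsection{Proof of the remaining negative parts}

\begin{proposition}
\label{discneg}
Suppose $\F\preceq\Fb$. Let $(w,\bar w)$ be one of $(m,\bar m)$, $(n,\bar n)$
and $(mn,\bar m\bar n)$, and suppose $\gamma^2w>1$. Then
\[
  \frac{\ln w}{\ln(1/\gamma)}\le\frac{\ln\bar w}{\ln(1/\bar\gamma)} .
\]
For the third pair, the inequality is strict unless $(m,n)=(\bar m,\bar n)$.
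\end{proposition}

\begin{proof}
Put $c=\ln w/\ln\bar w$ and $\lambda=\gamma^{1/c}$. The inequality says that
$\bar\gamma\ge\lambda$. If the proposition fails, then either
\begin{enumerate}
\item[(i)] $\bar\gamma<\lambda$, or
\item[(ii)] $\bar\gamma=\lambda$, $(w,\bar w)=(mn,\bar m\bar n)$ and
$(m,n)\ne(\bar m,\bar n)$.
\end{enumerate}
We show that in both cases $\sum_s\gamma^{-t}\bar\gamma^{\,s}C(t,s)$ is
exponentially small in $t$, contradicting Lemma \ref{protocol}. Note that
$\gamma^{-t}\bar\gamma^{\,s}\le\lambda^{s-ct}$. Fix a small $\epsilon\in(0,c)$.

(Long protocols) Since $C\le1$, the terms with $s>(c+\epsilon)t$ sum to
$O(\lambda^{\epsilon t})$.

(Short protocols) By Lemma \ref{corr}, parts (1) and (2),
$C(t,s)=O(\sqrt s\,\bar w^{(s-ct)/2})$. Put
$\vartheta=\lambda\sqrt{\bar w}=(\gamma\sqrt w)^{1/c}$, which exceeds $1$. The
$s$th term is $O(\sqrt s\,\vartheta^{s-ct})$, so the terms with
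$s<(c-\epsilon)t$ sum to $O(\sqrt t\,\vartheta^{-\epsilon t})$.

(Protocols of critical length) There remain $O(t)$ terms, with
$|s-ct|\le\epsilon t$. In case (i), each is at most
$(\bar\gamma^{\,c-\epsilon}/\lambda^c)^t$, which is exponentially small if
$\epsilon$ is small. In case (ii), take $\kappa$ from Theorem \ref{converse}.
If $\epsilon\ln\bar w\le\kappa$, these terms have
$\overline N\le e^{\kappa t}N$, and so $G(t,s)<e^{-\kappa t}$. Part (3) of
Lemma \ref{corr}, with $\theta=e^{-\kappa t/3}$, gives
$C(t,s)=O(\sqrt t\,e^{-\kappa t/6})$. Each term is then
$O(\sqrt t\,\lambda^{-\epsilon t}e^{-\kappa t/6})$, which is again
exponentially small if $\epsilon$ is small.
\qed
\end{proof}

Apply Proposition \ref{discneg} to the pair $(mn,\bar m\bar n)$. If
$\F\preceq\Fb$ and $\dim\F>2$, then $\dim\F\le\dim\Fb$. Equality forces
$(m,n)=(\bar m,\bar n)$, and hence $\gamma=\bar\gamma$. If also $\Fb\preceq\F$,
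the same argument applies in reverse, so equality does hold. Together with
Proposition \ref{mono}, this proves part (1) of Theorem \ref{main}.

For Theorem \ref{seq}, apply Proposition \ref{discneg} with $w=k^d\ge4$ and
$\bar w=k$. It gives $\bar\gamma\ge\gamma^{1/d}$, and Proposition \ref{seqpos}
gives the converse. Both theorems are now proved.

\begin{remark}
Alexander and Pedersen also raised the matter of who goes first. Consider the
variant of a framework in which an action $y_0$ precedes the first percept. The
original embeds in the variant, by having environments ignore $y_0$. The
variant embeds in the original, by having environments begin with a fixed
percept (of reward $0$, in the undiscounted case). Both embeddings are affine,
so the classification is unaffected.
\end{remark}

\section{Summary and conclusion}

We asked which choices in the formalization of RL are mere conventions, in the
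sense that they can be changed and changed back without disturbing any
environment's ranking of the agents. The answer depends on discounting
(Theorem \ref{main}). With a discount factor above $\frac12$, the reward
function is a convention, while the number of actions, the number of percepts
and the discount factor are not, and no change in one can be offset by changes
in the others. Without discounting, the numbers of actions and percepts are
conventions, while the availability of rewards and of punishments is not. The
choice of who goes first is a convention in both cases.

One consequence is that the familiar step of assuming binary actions and
percepts has a price in discounted RL. It leads to a strictly more expressive
framework, and Theorem \ref{seq} gives the exact discount factor required when
either alphabet is spelled out. In undiscounted RL the same step is free,
provided the smaller percept set still offers a zero reward and rewards of the
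same signs.

Three questions remain open. First, we have not classified the discounted
frameworks of dimension at most $2$, all of which have $\gamma\le\frac12$.
There our bound on short protocols is too weak. Second, for frameworks of
different dimensions, we have determined when a one-way embedding exists only
in special cases. Third, our impossibility proofs use uncountably many
history-based environments. We make no claim about narrower frameworks, such as
those admitting only computable environments or finite Markov decision
processes.

\begin{thebibliography}{99}

\bibitem{Alexander}
S.~A. Alexander. Intelligence via ultrafilters: structural properties of some
intelligence comparators of deterministic Legg-Hutter agents.
\emph{Journal of Artificial General Intelligence}, 10(1), 2019. arXiv:1910.09721.

\bibitem{AH}
S.~A. Alexander and M.~Hutter. Reward-punishment symmetric universal
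intelligence. In \emph{AGI}, 2021. arXiv:2110.02450.

\bibitem{AP}
S.~A. Alexander and A.~P. Pedersen. Representation and invariance in
reinforcement learning. arXiv:2112.07752.

\bibitem{AQDH}
S.~A. Alexander, D.~Quarel, L.~Du, and M.~Hutter. Universal agent mixtures and
the geometry of intelligence. In \emph{AISTATS}, 2023. arXiv:2302.06083.

\bibitem{Alur}
R.~Alur, S.~Bansal, O.~Bastani, and K.~Jothimurugan. A framework for
transforming specifications in reinforcement learning. arXiv:2111.00272.

\bibitem{Haeupler}
B.~Haeupler. Interactive channel capacity revisited. In \emph{FOCS}, 2014.

\bibitem{KR}
G.~Kol and R.~Raz. Interactive channel capacity. In \emph{STOC}, 2013.

\bibitem{Kuhn}
H.~W. Kuhn. Extensive games and the problem of information. In
\emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge
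University Press, 1997.

\bibitem{LH}
S.~Legg and M.~Hutter. Universal intelligence: a definition of machine
intelligence. \emph{Minds and Machines}, 17(4), 2007.

\bibitem{MH}
S.~J. Majeed and M.~Hutter. Exact reduction of huge action spaces in general
reinforcement learning. In \emph{AAAI}, 2021. arXiv:2012.10200.

\bibitem{OD}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{TW}
H.~Tyagi and S.~Watanabe. Strong converse using change of measure arguments.
\emph{IEEE Transactions on Information Theory}, 66(2), 2020. arXiv:1805.04625.

\end{thebibliography}
\end{document}
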